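# Order-Optimal Number of FFTs for Sparse Fourier Transform of Randomly Supported Spectra by Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filterless sparse Fourier transform sees a signal of length $N$ only through FFTs of shifted, downsampled copies. With a constant number of FFTs of length $O(K)$, known algorithms recover either most of a random $K$-sparse spectrum (sFFT-DT) or, when $N$ has suitable co-prime factors, all of it (FFAST).

We determine how many FFTs are needed for noiseless signals whose support is uniformly random and whose non-zero values have a density. The result covers every $N\ge K^{1+\delta}$ with $K$ large, every cap on the FFT length, and every permitted loss fraction $\tau\le 1/4$, including exact recovery. Up to a factor depending only on $\delta$, the answer is the least order of a *ladder*, a sequence of divisors of $N$ whose successive least common multiples grow fast enough. The lower bound holds for adaptive algorithms that are told the support. The upper bound is non-adaptive. It uses exhaustive search in general, and iterative syndrome decoding when the ladder has boundedly many terms.

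For every $K=o(N)$, we also characterize the lengths for which $O(1)$ FFTs of length $O(K)$ give exact recovery.

**Index Terms.** Aliasing, downsampling, lower bound, sparse FFT, syndrome decoding.

## I. Introduction

### A. Background and Related Work

The fast Fourier transform (FFT) computes all $N$ frequencies of a signal in $O(N\log N)$ operations. When only $K$ of them are non-zero, a sparse Fourier transform (SFT) can do less work. The simplest SFTs use no filter. They downsample the signal by divisors of $N$ at several time shifts, apply a short FFT to each copy, and undo the aliasing. In hardware each copy is one sampling channel, so the number of FFTs is a basic cost.

Hsieh, Lu and Pei [1] propose sFFT-DT, which takes eight FFTs of length $O(K)$ and resolves collisions by syndrome decoding. It only needs the downsampling factors to divide $N$, which they present as an advantage over co-prime constructions. For a uniformly random support, its guarantee leaves a small fraction of the frequencies unsolved.

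Ghazi *et al.* [2] obtain exact recovery from $O(K)$ samples with one downsampling factor, using $O(\log K)$ FFTs.

Pawar and Ramchandran [3] propose FFAST, which obtains exact recovery with $O(1)$ FFTs. It requires $N$ to have at least three co-prime factors whose sizes are fitted to $K$. Janakiraman *et al.* [4] identify its decoder with iterative decoding of product codes.

These are upper bounds for particular families of lengths. The lower bounds in [2], [5] count samples in the presence of noise, and the one in [6] concerns the worst case of reconstruction by the Chinese remainder theorem. We know of no earlier result that determines the number of FFTs for a general $N$. Table I summarizes the comparison.

**Table I.** Filterless SFTs for random support. The last three rows assume $N\ge K^{1+\delta}$.

| | Length $N$ | FFTs of length $O(K)$ | Recovery |
|---|---|---|---|
| [1] | has a divisor $\Theta(K)$ | 8 | partial |
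| [2] | has a divisor $\Theta(K/\log K)$ | $O(\log K)$ | exact |
| [3] | co-prime factors fitted to $K$ | $O(1)$ | exact |
| This paper | arbitrary | $\Theta(\rho)$, necessary and sufficient | partial or exact |
| This paper | $2^n$ | $\Theta(\log K/\log\log K)$ | exact |
| This paper | $6^n$ or $10^n$ | $\Theta(1)$ | exact |

### B. Our Contributions

We define an integer $\rho$ from the divisors of $N$ (Definition 1). For $N\ge K^{1+\delta}$, we prove that the optimal number of FFTs is $\Theta(\rho)$, with constants depending only on $\delta$ (Theorems 1 and 3).

The lower bound comes from a simple obstruction. Frequencies that agree modulo the least common multiple of several FFT lengths collide in all of those FFTs. The main work is to show that this obstruction, applied at every scale, is the only one up to a constant factor.

The characterization has four consequences.

1. For every $K=o(N)$, it decides whether $O(1)$ FFTs of length $O(K)$ can give exact recovery. When they can, iterative syndrome decoding suffices (Corollary 1).
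2. For $N=2^n\ge K^{1+\delta}$, the loss of sFFT-DT cannot be removed at its cost. With $O(K)$ samples, a loss fraction $\tau$ requires $\Omega(\log(1/\tau))$ FFTs, so the count in [2] is optimal (Corollary 3).
3. For $N=6^n$ or $10^n$, two FFT lengths and $O(1)$ shifts give exact recovery whenever $N\ge K^{1+\delta}$ (Corollary 2).
4. No fixed number of distinct FFT lengths is order-optimal for all $N$ (Corollary 4).

All results are for noiseless samples, exact arithmetic, and values that have a density. We make no claim about numerical stability, and the constants are not optimized.

### C. Organization of This Paper

Sec. II formulates the problem and proves the lower bound. Sec. III analyzes iterative syndrome decoding, and Sec. IV proves the matching upper bound for general $N$. Sec. V treats particular lengths, and Sec. VI concludes.

## II. Lower Bound for Filterless Downsampling

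### A. Problem Formulation

Let $\omega=e^{2\pi i/N}$ and $x[t]=\sum_{s\in\mathbb Z_N}\hat x[s]\omega^{st}$. Take a divisor $B$ of $N$, the downsampling factor $d=N/B$, and a shift $l$. Up to scaling, the FFT of $(x[dt+l])_{0\le t<B}$ returns the *syndromes*
$$
y_{B,l}[b]=\sum_{s\equiv b\ (\mathrm{mod}\ B)}\hat x[s]\,\omega^{sl},\qquad b\in\mathbb Z_B .
$$
We call this one FFT of length $B$. A residue class modulo $B$ is a *bin* of $B$. An FFT *annihilates* a spectrum if all its syndromes vanish.

As in [1], each frequency belongs to the support $S$ independently with probability $p=K/N$. Given $S$, the non-zero values have an arbitrary joint density on $\mathbb C^S$.

An algorithm knows $N$ and $K$ and accesses $x$ only through FFTs. It may choose them adaptively and at random, and its computation is unrestricted. Its *loss* is the number of coordinates in which its output differs from $\hat x$.

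For $H\ge1$ and $1/K\le\tau\le1/4$, let $R^*(N,K,H,\tau)$ be the least number of FFTs of length at most $H$ with which some algorithm has loss below $\tau K$ with probability at least $1/2$. The case $\tau=1/K$ is exact recovery.

### B. Ladders of Divisors

**Definition 1.** Let $B_1,\dots,B_k$ be divisors of $N$, and let $r\ge k$ be an integer. Put
$$
L_j=\operatorname{lcm}(B_1,\dots,B_j),\qquad \Lambda_j=rL_j/K .
$$
The sequence is a *ladder of order $r$ for $\tau$* if
$$
\Lambda_1\ge2,\qquad K/B_{j+1}\le\Lambda_j^{\,r}\quad(1\le j<k),\qquad 1/\tau\le\Lambda_k^{\,r}.
$$
Let $\rho(N,K,H,\tau)$ be the least order of such a ladder with all terms at most $H$.

The single term $B_1=1$ is a ladder of order $2K$, so $\rho$ is finite. A ladder of order $r$ is also a ladder of every larger order.

To interpret the definition, note that $\Lambda_j$ compares $r$ equations with the mean number $K/L_j$ of frequencies in a class modulo $L_j$. The first $j$ lengths leave roughly $K\Lambda_j^{-r}$ frequencies unsolved. The next length must offer at least that many bins.

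### C. Analysis

**Lemma 1.** Almost surely, the loss is at least the dimension of the space of spectra that are supported in $S$ and annihilated by all the FFTs taken. This holds even if the algorithm is given $S$.

*Proof.* Fix $S$ and the random choices of the algorithm. There are countably many lists of FFTs. Fix one, and let $\Phi$ be its linear map on $\mathbb C^S$. When the algorithm uses this list, its output is a function of $\Phi\hat x$.

Suppose that $v\in\ker\Phi$ and $v[s]\ne0$. On each line parallel to $v$, that function has the correct $s$-th coordinate at no more than one point. By Fubini's theorem, it is correct only on a null set. There are at least $\dim\ker\Phi$ such coordinates $s$. ∎

**Theorem 1.** Let $0<\delta\le1$, $N\ge K^{1+\delta}$ and $1/K\le\tau\le1/4$, with $K$ large in terms of $\delta$. Suppose that an algorithm, which may be given $S$, takes at most $R$ FFTs. Put $r=\lceil18/\delta\rceil R$. Except with probability $2K^2e^{-\sqrt K/8}$, either its loss is at least $\tau K$, or some of the lengths it used form a ladder of order $r$ for $\tau$. In particular,
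$$
R^*\ge\rho/\lceil18/\delta\rceil .
$$

*Proof.* Call a divisor $L$ of $N$ *critical* if $L>K/(2R)$ and $\Lambda=rL/K$ satisfies $\Lambda^r<K$. For a critical $L$ we have $\Lambda>2$, $R<\log_2K$ and $L\le K^{1+\delta/2}$. Hence a class modulo $L$ has $N/L\ge K^{\delta/2}>R$ elements.

The mean number of points of $S$ in a class is $\lambda=K/L=r/\Lambda<2R$. The class contains exactly $R+1$ points with probability at least
$$
\Big(\frac{\lambda}{R+1}\Big)^{R+1}e^{-2\lambda}\ge\Lambda^{-2R}e^{-4R}\ge\Lambda^{-8R}.
$$
The classes are independent, and there are $L\ge K\Lambda^{-R}$ of them. So the expected number of classes with $R+1$ points is at least $K\Lambda^{-9R}\ge\sqrt K$.

By the Chernoff bound and a union bound, the following hold outside an event of the stated probability:

- $|S|\ge3K/4$;
- for every critical $L$, at least $K\Lambda^{-10R}$ classes modulo $L$ contain $R+1$ points.

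Assume both, and assume that the loss is below $\tau K$. Let $B_1>B_2>\cdots$ be the distinct lengths used. By Lemma 1 the FFTs have rank greater than $K/2$ on $\mathbb C^S$. Thus $RB_1>K/2$ and $\Lambda_1>2$.

Let $k$ be the first index such that $B_k$ is the last length or $K/B_{k+1}>\Lambda_k^r$. To see that $B_1,\dots,B_k$ is a ladder, it remains to show $\Lambda_k^r\ge1/\tau$.

Suppose not. Then $L_k$ is critical. A class modulo $L_k$ lies in a single bin of each of $B_1,\dots,B_k$. So each class with $R+1$ points supports a non-zero spectrum annihilated by all the FFTs of these lengths, and these spectra are independent.

The remaining FFTs impose at most $RK\Lambda_k^{-r}$ equations. By Lemma 1 the loss is at least
$$
K\Lambda_k^{-10R}-RK\Lambda_k^{-r}\ge K\Lambda_k^{-r}>\tau K,
$$
a contradiction. ∎

## III. Iterative Syndrome Decoding along a Ladder

### A. Algorithm

The algorithm combines the syndrome decoding of [1], [2] with the peeling of [3], [4]. What is new is the analysis for lengths that may share large factors and differ greatly in size.

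> **Algorithm 1.** *Input:* $x$, a ladder $B_1,\dots,B_k$, and an integer $a$.
>
> 1. Take the FFTs of each length $B_j$ at the shifts $0,\dots,2a$.
> 2. Find a bin whose syndromes $y_0,\dots,y_{2a}$ are not all zero and whose Hankel matrix $(y_{i+i'})_{0\le i,i'\le a}$ is singular. If there is none, output the recorded frequencies.
> 3. Solve this bin by syndrome decoding (Prony's method). Record its frequencies, subtract them from all syndromes, and return to Step 2.

By the Cauchy–Binet formula, the Hankel determinant is $\sum_J V_J^2\prod_{s\in J}\hat x[s]$. Here $J$ ranges over the $(a+1)$-subsets of the unsolved frequencies in the bin, and $V_J\ne0$ is a Vandermonde determinant. So, almost surely, it vanishes exactly when the bin holds at most $a$ unsolved frequencies, and Step 3 is then correct.

At termination, every bin that meets the unsolved set contains more than $a$ of its points.

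### B. Counting the Unsolved Patterns

Fix a ladder of order $r$, and call the bins of $B_1$ *cells*. Join two frequencies if they share a bin of one of $B_1,\dots,B_j$. This defines *$j$-connected* sets and the *$j$-components* of a set.

For a translation-invariant family $\mathcal F$ of non-empty subsets of $\mathbb Z_N$, put
$$
\zeta(\mathcal F,w)=\sum_{A\in\mathcal F,\ 0\in A}p^{|A|-1}w^{|A|}.
$$
The expected number of frequencies that lie in a member of $\mathcal F$ contained in $S$ is at most $K\zeta(\mathcal F,1)$.

Let $\mathcal F_1$ consist of the sets of more than $a$ points inside one cell. Note that $K/B_1=r/\Lambda_1$. If $w\ge1$ and $a\ge12wr$, then
$$
\zeta(\mathcal F_1,w)\le w\sum_{m\ge a}\Big(\frac{ewr}{a\Lambda_1}\Big)^m\le\Lambda_1^{-2r}.\tag{1}
$$

The next lemma controls large patterns. Its proof is the tree argument familiar from the Kotecký–Preiss criterion [7].

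**Lemma 2.** Let $\mathcal B$ be a set of divisors of $N$. Say that two sets *touch* if they meet a common bin of some $B\in\mathcal B$. Let $\mathcal F^+$ consist of the unions of disjoint members of $\mathcal F$ whose touching graph is connected. Suppose that
$$
\zeta(\mathcal F,w)\le1,\qquad \zeta(\mathcal F,w)\sum_{B\in\mathcal B}K/B\le\eta .
$$
Then $\zeta(\mathcal F^+,we^{-\eta})\le1$. Consequently, the sets of size at least $n_0$ contribute at most $e^{-\eta n_0}$ to $\zeta(\mathcal F^+,we^{-2\eta})$.

*Proof.* Consider rooted trees labelled by members of $\mathcal F$, in which the children of a vertex have distinct labels that touch its label. Give a label $A$ the weight $(pwe^{-\eta})^{|A|}$, and give a tree the product of its weights. Let $T_m(A)$ be the total weight of the trees with root $A$ and depth at most $m$.

We claim that $T_m(A)\le(pw)^{|A|}$, which is clear for $m=0$. A set that touches $A$ contains one of at most $|A|\sum_BN/B$ specified points. By induction and translation invariance,
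$$
T_{m+1}(A)=(pwe^{-\eta})^{|A|}\prod_{A'\text{ touches }A}\big(1+T_m(A')\big)
\le(pwe^{-\eta})^{|A|}\exp\Big(|A|\sum_B\frac NB\,p\,\zeta(\mathcal F,w)\Big),
$$
and this is at most $(pw)^{|A|}$.

Each member of $\mathcal F^+$ that contains $0$ is the disjoint union of the labels of such a tree whose root contains $0$. Summing over roots gives $\zeta(\mathcal F^+,we^{-\eta})\le\zeta(\mathcal F,w)\le 1$. ∎

Small patterns are controlled by the least common multiple. For $I\subseteq\{2,\dots,j\}$, call $(c_i)_{i\in I}$ *splitting factors* if they are pairwise co-prime and $c_i$ divides $\operatorname{lcm}(B_1,B_i)/B_1$.

Their product divides $L_j/B_1=\Lambda_j/\Lambda_1$, and we call them *complete* if it equals this number. Complete factors exist: assign each maximal prime power of $L_j/B_1$ to an index $i$ for which it divides $\operatorname{lcm}(B_1,B_i)/B_1$.

Put $\Delta_j=\Lambda_j\max_{i\le j}K/B_i$. By Definition 1, $e\Delta_j\le\Lambda_j^{4r}$.

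**Lemma 3.** Let $n>a\ge12$ and $u=n/a$. Let $(c_i)_{i\in I}$ be splitting factors, and let $m_i\ge1$. Consider the $j$-connected sets of size $n$ that contain $0$, meet at most $u$ cells, and meet at most $m_i$ bins of $B_i$ for each $i\in I$. Their number, multiplied by $p^{n-1}$, is at most
$$
(e\Delta_j)^u\prod_{i\in I}(uc_i)^{m_i}\cdot\Big(\frac{3r}{a\Lambda_1}\prod_{i\in I}\frac{m_i}{c_i}\Big)^{n-1}.\tag{2}
$$

*Proof.* Join two cells if they agree modulo $\gcd(B_1,B_i)$ for some $i\le j$. This graph has degree at most $\sum_{i\le j}L_j/B_i\le\Delta_j$, and the cells met by one of our sets $A$ are connected in it.

In a graph of maximum degree $\Delta$, at most $(e\Delta)^{m-1}$ connected sets of size $m$ contain a given vertex [8]. So there are at most $(e\Delta_j)^u$ choices for the cells.

Let $q_i=\gcd(B_i,B_1c_i)$, so that $q_i\mid B_i$ and $\operatorname{lcm}(B_1,q_i)=B_1c_i$. Each cell is compatible with $c_i$ residues modulo $q_i$, and $A$ has at most $m_i$ such residues. There are at most $(uc_i)^{m_i}$ choices for a list of $\lfloor m_i\rfloor$ residues that includes them.

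These choices confine $A$ to a set $Y$ made of at most $u\prod m_i$ classes modulo $B_1\prod c_i$. Hence $p|Y|\le(ur/\Lambda_1)\prod(m_i/c_i)$. Finally, $\binom{|Y|}{n-1}p^{n-1}\le(ep|Y|/(n-1))^{n-1}$ and $en/(n-1)\le3$. ∎

### C. Recovery Performance and Computational Cost

**Theorem 2.** Let $K\le N$. Given a ladder for $\tau$ with $k$ terms and order $r$, set $a=128k^2r$. Then Algorithm 1 takes at most $257k^3r$ FFTs and has loss below $\tau K$ with probability at least $1-\tau$.

*Proof.* Let $\mathcal F_j$ consist of the $j$-connected sets that have more than $a$ points in every bin of $B_1,\dots,B_j$ that they meet. Put $w_j=e^{2(k-j)/k}$. We show by induction that
$$
\zeta(\mathcal F_j,w_j)\le\Lambda_j^{-2r}.\tag{3}
$$
For $j=1$ this is (1). Let $j\ge2$ and $\Lambda=\Lambda_j$.

The $(j-1)$-components of a member of $\mathcal F_j$ belong to $\mathcal F_{j-1}$. Thus $\mathcal F_j\subseteq\mathcal F_{j-1}^+$ with $\mathcal B=\{B_j\}$. Lemma 2 applies with $\eta=1/k$, because $\Lambda_{j-1}^{-2r}K/B_j\le2^{-r}\le1/k$. So the sets of size at least $3kr\ln\Lambda$ contribute at most $\Lambda^{-3r}\le\frac12\Lambda^{-2r}$.

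For $a<n<3kr\ln\Lambda$, use Lemma 3 with complete factors and $m_i=u$. Here $u\le\ln\Lambda/(2k)$, so $u^k\le\Lambda^{1/2}$. The first two factors in (2) have product at most $\Lambda^{6ru}\le\Lambda^{(n-1)/8}$. Also $w_j^n\le e^{3(n-1)}$. These sizes therefore contribute at most
$$
\sum_{n>a}\Big(\frac{3e^3}{128}\,\Lambda^{-3/8}\Big)^{n-1}\le\tfrac12\Lambda^{-2r},
$$
which proves (3).

Every $k$-component of the unsolved set belongs to $\mathcal F_k$. So the expected loss is at most $K\Lambda_k^{-2r}\le\tau^2K$, and Markov's inequality completes the proof. ∎

Suppose that $r=O(1)$ and all lengths are $O(K)$. A bin needs to be tested only at the start and after it changes. Algorithm 1 then takes an expected $O(K\log K)$ arithmetic operations, together with $O(K)$ extractions of frequency indices from polynomials of bounded degree.

## IV. Joint Decoding for Arbitrary Signal Lengths

The factor $k^3$ in Theorem 2 matters when a ladder needs many terms. We remove it by distributing only $O(r)$ shifts among all the lengths and solving their equations jointly.

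Throughout this section, $0<\delta\le1$, $N\ge K^{1+\delta}$ and $1/K\le\tau\le1/4$. We take an integer $C$ large in terms of $\delta$, and then take $K$ large.

### A. Choice of Lengths and Shifts

Start with a ladder of order $r$. Increasing $r$ by a factor depending on $\delta$, assume $r\ge\max(10,4/\delta)$. Call a prime *small* if it is at most $2^{r/2}$. Call a term *long* if it exceeds $2^{-r/2}B_1$. A long term $B$ satisfies $K/B\le2^r$.

Modify the ladder as follows.

1. Multiply each term that is not long by small primes, one at a time and keeping it a divisor of $N$, until it is long or no such prime is left.
2. Move the long terms directly behind $B_1$, keeping the order of the others.
3. Delete each term that divides the least common multiple of its predecessors.
4. Cut the sequence at the first $j$ with $\Lambda_j^r\ge1/\tau$.

Each step preserves Definition 1 and does not increase the largest term. If one term remains, Theorem 2 already uses only $O(r)$ FFTs. So assume $k\ge2$. Then
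$$
\Lambda_j\ge2^j,\qquad 2^r\le\Lambda_{k-1}^r<K.\tag{4}
$$
Let $B_1,\dots,B_h$ be the long terms. Every later term contains each small prime to the same power as $N$ does.

Put $a=Cr$. Fix complete splitting factors $c_2^*,\dots,c_h^*$ for $j=h$, and set
$$
b_1=a,\qquad b_i=1+\Big\lfloor a\,\frac{\ln c_i^*}{\ln\Lambda_h}\Big\rfloor\quad(2\le i\le h).
$$
Since $\sum b_i\le3a$, there are disjoint integer intervals $J_i\subseteq[0,3a)$ with $|J_i|=b_i$. We take the following FFTs:

- for $i\le h$, length $B_i$ at the shifts $J_i+\{0,\dots,C\}$;
- for $i>h$, length $B_i$ at the shifts $0,\dots,C-1$;
- length $B_k$, and also $B_{h+1}$ if $h<k$, at the shifts $0,\dots,a-1$.

There are at most $7a$ of them.

### B. Analysis

Let $U$ be the union of the supports of all spectra that are supported in $S$ and annihilated by these FFTs.

**Lemma 4.** $\mathbb E|U|\le\tau^2K$.

*Proof.* Keep $\mathcal F_1$ as in Sec. III-B. For $j\ge\max(h,2)$, let $\mathcal F_j$ now consist of the $j$-connected sets that are the exact support of a spectrum annihilated by our FFTs of lengths $B_1,\dots,B_j$. This family is translation invariant.

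Write $\mu_i(A)$ for the number of bins of $B_i$ that meet $A$. By the Vandermonde determinant, a non-empty bin with $b$ consecutive vanishing syndromes holds more than $b$ frequencies. So a set $A\in\mathcal F_j$ of size $n$ has $\mu_i(A)\le n/C$ for all $i\le j$. For those $i\le j$ that lie in $\{1,h+1,k\}$, it has $\mu_i(A)\le u=n/a$.

We prove (3) for $j=1$ and then for $j=\max(h,2),\dots,k$. Write $j^-$ for the index preceding $j$ in this list. The weights are now
$$
w_1=e^4,\qquad w_j=w_{j^-}e^{-2\eta_j},\qquad \eta_j=(j-h+1)^{-2},
$$
so that $1\le w_j\le e^4$. The case $j=1$ is (1). For a later $j$, write $\Lambda=\Lambda_j$ and $\ell=\ln\Lambda$.

The $j^-$-components of a member of $\mathcal F_j$ belong to $\mathcal F_{j^-}$, because each bin of $B_1,\dots,B_{j^-}$ meets at most one of them. Apply Lemma 2 with $\mathcal B=\{B_i:j^-<i\le j\}$. Its hypothesis holds because $r\Lambda_{j^-}^{-r}\le r2^{-r}\le r^{-2}\le\eta_j$. So the sets of size at least $3r\ell/\eta_j$ contribute at most $\frac12\Lambda^{-2r}$.

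It remains to prove the same bound for the sizes $a<n<3r\ell/\eta_j$. By (4), $j\le2\ell$, so $1<u\le12\ell^3/C$. In particular, if such sizes exist, then $\ell$ is as large as we wish by the choice of $C$.

**Case 1: $j>h$, or $\Lambda\le\Lambda_1^2$, or $\Lambda>K^{2/r}$.** We choose the parameters of Lemma 3 according to the first of these conditions that holds.

- If $j>h$, take complete factors with all small primes assigned to $h+1$, and let $I=\{i:c_i>1\}$. Each $i\in I$ other than $h+1$ has $c_i>2^{r/2}$. There are at most $\min(r,3\ell/r)\le2\sqrt\ell$ such indices, and if there is one then $r\le3\ell$. Set $m_i=n/C=ru$ for them, and $m_{h+1}=u$.
- If $\Lambda\le\Lambda_1^2$, take $I=\emptyset$.
- If $\Lambda>K^{2/r}$, then (4) gives $j=k$ and $L_k/L_{k-1}>\Lambda^{1/2}$. Take $I=\{k\}$, $m_k=u$ and $c_k=\operatorname{lcm}(B_1,B_k)/B_1\ge L_k/L_{k-1}$.

Each choice satisfies
$$
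\Lambda_1\prod_{i\in I}c_i\ge\Lambda^{1/2},\qquad |I|\le3\sqrt\ell,\qquad u,m_i\le\min(\ell^4,\,n/C).
$$
Since $\ell$ is large, $u^{|I|}$ and $\prod m_i$ are at most $\Lambda^{1/8}$. By (2), the size $n$ contributes at most
$$
e^{4n}\Lambda^{6n/C}\Lambda^{-3(n-1)/8}\le\Lambda^{-n/4}.
$$
The sum over $n>Cr$ is at most $\frac12\Lambda^{-2r}$.

**Case 2: $j=h$ and $\Lambda_1^2<\Lambda\le K^{2/r}$.** Now $\eta_j=1$, so $u\le3\ell/C$ and $n<6\ln K$. Call a set $A$ *crowded* if
$$
|A|>\sum_{i\le h}b_i\,\mu_i(A).
$$
We show that the crowded sets and the other sets each contribute at most $\frac14\Lambda^{-2r}$.

*Crowded sets.* We have $\sum_i\ln c_i^*>\ell/2$, and a crowded set satisfies $\sum_{i\ge2}\mu_i(A)\ln c_i^*\le u\ell$. So the indices with $\mu_i(A)>16u$ account for at most $\ell/16$ of $\sum_i\ln c_i^*$.

The factors $c_i^*\le256u$ are pairwise co-prime. By Hanson's bound $\operatorname{lcm}(1,\dots,m)\le3^m$ [9], they account for at most $256u\ln3\le\ell/16$.

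Hence the set $I$ of the remaining indices has $\sum_I\ln c_i^*\ge3\ell/8$. Put $G=\sum_I\ln(c_i^*/(16u))$. For $c>256u$ we have $\ln(c/(16u))\ge\ln c\cdot\ln16/\ln(256u)$. Therefore
$$
G\ge\frac{\ell}{\ln(256u)}.\tag{5}
$$

We also have $G\ge\ell/r$. If $\ln(256u)\le r$, this follows from (5). Otherwise $|I|\le r<\ln(256u)\le\ln\ell$, and so $G\ge3\ell/8-\ln^2\ell\ge\ell/4$.

Apply Lemma 3 with $m_i=16u$. All the terms involved are long, so $\Delta_h\le2^r\Lambda$. The first two factors in (2), multiplied by $2^r$, have logarithm at most
$$
u(34\ell+2r)\le\frac nC(34G+2).
$$
The last factor is at most $(3e^{-G}/C)^{n-1}$. Including the weight $e^{4n}$, each pair $(n,I)$ therefore contributes at most $2^{-r}e^{-n-nG/2}$.

By (5), $nG=auG\ge a\ell/6$. There are at most $2^r$ sets $I$, so the total is at most $\sum_{n>a}e^{-n}\Lambda^{-a/12}\le\frac14\Lambda^{-2r}$.

*Sets that are not crowded.* Define the *type* of a set to be the multiset of its residues modulo $L_h$. The type determines whether the set is crowded and whether it lies in $\mathcal F_1^+$. We claim that, within a type of size $n$ that is not crowded, at most a fraction $K^{-5}$ of the sets lie in $\mathcal F_h$.

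For a translation-invariant function $f$, we have $\sum_{A\ni0}f(A)=N^{-1}\sum_A|A|f(A)$. So the claim bounds the present contribution by
$$
K^{-5}\zeta(\mathcal F_1^+,w_h)\le K^{-5}\le\tfrac14\Lambda^{-2r}.
$$

To prove the claim, we use the link between matchings and determinants [10] and random substitution as in [11]. Generate a uniform set $A=\{s_1,\dots,s_n\}$ of the given type by drawing each point in turn from the unused elements of its class.

A *row* is a bin of some $B_i$, $i\le h$, together with a shift $l\in J_i$. For $Y\subseteq\{1,\dots,n\}$, let $\Gamma(Y)$ be the set of rows whose bin contains some $s_t$ with $t\in Y$. This set depends only on the type.

Let $Y_0$ be a smallest maximizer of $|Y|-|\Gamma(Y)|$. Its complement $Y_1$ is non-empty, because the type is not crowded. Maximality gives $|\Gamma(Y)\setminus\Gamma(Y_0)|\ge|Y|$ for all $Y\subseteq Y_1$. By Hall's theorem, $Y_1$ can be matched into rows outside $\Gamma(Y_0)$.

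Let $M$ be the square matrix on these rows and the columns $t\in Y_1$. In a row with shift $l$, its entry is $z_t^l$ if the bin contains $s_t$, and $0$ otherwise. The intervals $J_i$ are disjoint, so no exponent occurs twice in a column. Different matchings thus give different monomials, and $\det M$ is a non-zero polynomial in the $z_t$.

Substitute $z_t=\omega^{s_t}$ one variable at a time, and consider the rank over the rational functions in the remaining variables. Each substitution changes one column, so it lowers the rank by at most one. It lowers the rank for fewer than $3a$ values of $z_t$, since every minor has degree below $3a$ in $z_t$.

Moreover, $N/L_h\ge K^{\delta/2}$, while $a$ and $n$ are $O(\log K)$. Hence
$$
\Pr(\dim\ker M>C)\le\Big(\frac{3an}{N/L_h-n}\Big)^{C+1}\le K^{-5}.
$$

Suppose now that $A\in\mathcal F_h$. Let $v$ be the restriction to $Y_1$ of an annihilated spectrum with support $A$, and let $Z=\operatorname{diag}(z_t)_{t\in Y_1}$. The rows of $M$ avoid the points indexed by $Y_0$, and each shift $l\in J_i$ was taken together with $l+1,\dots,l+C$. Therefore
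$$
v,\ Zv,\ \dots,\ Z^Cv\in\ker M .
$$
The entries of $v$ are non-zero and the $z_t$ are distinct, so these vectors span a space of dimension $\min(C+1,|Y_1|)$. Since $M\ne0$, it follows that $\dim\ker M>C$. This proves the claim, and with it (3).

Every point of $U$ lies in a member of $\mathcal F_k$ contained in $S$. Thus $\mathbb E|U|\le K\Lambda_k^{-2r}\le\tau^2K$. ∎

### C. Recovery with Unknown Support

Lemma 4 shows that the FFTs determine most values once the support is known. To find the support as well, we use shift invariance as in ESPRIT [12].

**Theorem 3.** Let $0<\delta\le1$, and let $K$ be large in terms of $\delta$. For all $N\ge K^{1+\delta}$, $H\ge1$ and $1/K\le\tau\le1/4$,
$$
R^*(N,K,H,\tau)=\Theta\big(\rho(N,K,H,\tau)\big),
$$
with constants depending only on $\delta$. The upper bound is attained with probability at least $1-2\tau$ by a fixed list of FFTs and a decoder that may use exhaustive search.

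*Proof.* The lower bound is Theorem 1. For the upper bound, apply Sec. IV-A to a ladder of order $\rho$, and use Theorem 2 if only one term remains.

Otherwise, accompany each FFT at a shift $l$ by the FFT of the same length at shift $l+1$. This makes at most $14Cr=O(\rho)$ FFTs. Output a sparsest spectrum $\hat x'$ consistent with them, and let $S'$ be its support.

Let $f_s$ be the vector of all syndromes of a unit value at frequency $s$. Almost surely, the data lie in no proper subspace of $\operatorname{span}f_S$ of the form $\operatorname{span}f_S\cap\operatorname{span}f_T$. Hence $\operatorname{span}f_{S'}\supseteq\operatorname{span}f_S$. Since $|S'|\le\dim\operatorname{span}f_S$, the two spans are equal.

For $s'\in S'\setminus S$, write $f_{s'}=\sum_{s\in S}\gamma_sf_s$. Comparing the shifts $l$ and $l+1$ shows that the original FFTs annihilate $\big(\gamma_s(\omega^s-\omega^{s'})\big)_{s\in S}$. So $\gamma$ is supported in $U$.

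Use these relations to replace the entries of $\hat x'-\hat x$ outside $S$ by entries in $U$. The result is an annihilated spectrum supported in $S$, and hence in $U$. Thus $\hat x'=\hat x$ on $S\setminus U$.

Since $|S'|\le|S|$, the loss is at most $2|U|$. Lemma 4 and Markov's inequality complete the proof. ∎

## V. Consequences for Particular Signal Lengths

### A. Exact Recovery at the Cost of sFFT-DT

If $N=O(K)$, one FFT of length $N$ is enough. The next result covers the remaining range, including $K=N^{1-o(1)}$.

**Corollary 1.** Let $K\to\infty$ and $N/K\to\infty$. Exact recovery from $O(1)$ FFTs of length $O(K)$ is possible if and only if there is a ladder of order $O(1)$ for $\tau=1/K$ with terms $O(K)$. In that case Algorithm 1 achieves it with probability at least $1-1/K$.

*Proof.* Theorem 2 gives sufficiency. For necessity, suppose that a constant number $R$ of FFTs of length at most $H=O(K)$ suffice, and put $\delta=2^{-R-1}$. If $N\ge K^{1+\delta}$, Theorem 1 gives the ladder. We rule out $N<K^{1+\delta}$ with a product of the kind used for covering systems in [13].

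For lengths $B_1,\dots,B_R$, let $Q$ be the set of their subset sums modulo $N$. It has at least $N/4^R$ disjoint translates, and each lies in $S$ with probability at least $p^{2^R}\ge K^{-1/2}$. So, except with probability $H^Re^{-\sqrt K/4^R}=o(1)$, the set $S$ contains a translate $s+Q$ for every choice of lengths.

For any shifts $l_1,\dots,l_R$, the signal
$$
t\mapsto\omega^{st}\prod_{i=1}^R\big(1-\omega^{B_i(t-l_i)}\big)
$$
has its spectrum in $s+Q$ and vanishes exactly at the sampled times. It is non-zero because $RH<N$. By Lemma 1, exact recovery fails. ∎

### B. Lengths with Small Prime Factors

Logarithms in this subsection are to base 2. We keep the assumptions of Theorem 3.

**Corollary 2.** Suppose that all prime factors of $N$ are at most a constant $P$, and that $K\le H=O(K)$. Let $N'$ be $N$ divided by its largest prime-power divisor. Then
$$
R^*=\Theta\left(1+\frac{\log(1/\tau)}{\log\big(N'\log(1/\tau)\big)}\right).
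$$
Algorithm 1 attains this order with one FFT length for each prime factor of $N$.

*Proof.* The displayed quantity is the order of the least $r$ with $(rN')^r\ge1/\tau$. Every ladder has $L_k\le HN'$, so Theorem 1 gives the lower bound.

For each prime $q\mid N$, take the largest power of $q$ that divides $N$ and is at most $K$. Extend it to a divisor of $N$ in $(K/P,K]$. The least common multiple $L$ of these divisors satisfies:

- $L=N$ if no maximal prime power of $N$ exceeds $K$;
- $L\ge KN'/P$ if exactly one does;
- $L\ge K^2/P^2$ if at least two do.

In all cases $L\ge K\min(N',K^\delta)/P^2$. These divisors therefore form a ladder of the required order with at most $P$ terms, and Theorem 2 applies. ∎

For $N=2^n$, exact recovery thus takes $\Theta(\log K/\log\log K)$ FFTs, and a bounded odd factor in $N$ changes only the constant. For $N=6^n$ or $10^n$, we have $N'=2^n\ge K^{0.3}$, so two lengths and $O(1)$ shifts suffice.

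**Corollary 3.** Let $N=2^n$ and $M\ge K$. Achieving loss below $\tau K$ with probability $1/2$, by FFTs of total length at most $M$, requires
$$
\Omega\left(1+\frac{\log(1/\tau)}{\log(2M/K)}\right)
$$
FFTs. A single downsampling factor attains this order with total length $O(M)$.

*Proof.* Suppose that $R\le M$ FFTs suffice. Let $H$ be the least power of two that is at least $M/R$. An FFT of length $B>H$ can be computed from $B/H$ FFTs of length $H$. So $2R$ FFTs of length at most $H$ suffice.

Theorem 1 now gives $r=O(R)$ with $(rH/K)^r\ge1/\tau$. Since $rH=O(M)$, the lower bound follows.

Conversely, let $r=\lceil\log(1/\tau)/\log(2M/K)\rceil$, and let $B_1$ be the least power of two that is at least $2M/r$. If $B_1>N$, take one FFT of length $N$. Otherwise $B_1$ is a one-term ladder of order $r$, and Theorem 2 applies. ∎

So, for powers of two in this range, changing the downsampling factor between iterations, as iterative s­FFT-DT does, saves at most constant factors in FFTs and samples.

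### C. Lengths That Need Many Downsampling Factors

**Corollary 4.** For every $m\ge2$ there is a sequence of pairs $(N,K)$, with $K\to\infty$, for which exact recovery from $O(1)$ FFTs of length $O(K)$ is possible, but only with at least $m$ distinct lengths.

*Proof.* Put $P_0=1$. For $j=1,\dots,m$, choose a prime $\alpha_j$ such that $\log\alpha_j/\log(2P_{j-1})\to\infty$ along the sequence. By Bertrand's postulate, choose a prime $\beta_j$ with
$$
\alpha_jP_{j-1}^2<\beta_j\le2\alpha_jP_{j-1}^2 .
$$
Set $P_j=P_{j-1}\alpha_j\beta_j$, so that eventually $P_j\le\alpha_j^3$. Let $N=P_m$ and $K=\beta_1\cdots\beta_m$. Then $N\ge K^{4/3}$.

The sequence $K,\ K\alpha_1/\beta_1,\ \dots,\ K\alpha_m/\beta_m$ is a ladder of order $m+7$ for $\tau=1/K$. So exact recovery is possible by Theorem 2.

For a divisor $B=O(K)$, define its *level* to be the largest $j$ with $\gcd(B,\alpha_j\beta_j)\ne\beta_j$, or $0$ if $B=K$. At level $j\ge1$, this greatest common divisor cannot be $\alpha_j\beta_j$, since that would give $B/K\ge\alpha_j/P_{j-1}\to\infty$. Hence
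$$
B\le KP_{j-1}\alpha_j/\beta_j\le K/P_{j-1}.
$$
Also, the divisors of level at most $j$ have least common multiple at most $KP_j$.

Consider a ladder of bounded order $r$ for $\tau=1/K$. Its first term has level at most $1$. For $j<m$ we eventually have $(rP_j)^r<\min(P_{j+1},K)$. So the highest level reached rises by at most one at each term, and it must reach $m$. The ladder therefore has at least $m$ distinct terms, and Theorem 1 completes the proof. ∎

## VI. Conclusions

For noiseless, randomly supported spectra with $N\ge K^{1+\delta}$, the divisors of $N$ determine the number of FFTs needed by a filterless SFT up to a factor depending on $\delta$. Exact recovery with $O(1)$ FFTs of length $O(K)$ is impossible for powers of two, while for $6^n$ and $10^n$ it needs only two downsampling factors.

Two questions remain. For ladders with unboundedly many terms, we do not know an efficient decoder that matches Theorem 3. For $K=N^{1-o(1)}$, we have decided whether a bounded number of FFTs suffices, but not the order of growth when it does not.
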